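# Selecting, Mixing and Subtracting Dependency Structures along a Markov Chain of Modalities

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multimodal distribution can be estimated by combining dependency structures, each realized by shuffling modalities across training samples. Existing analyses of this method treat two modalities and a coefficient in $[0,1]$. We ask what combining gains, and what nonnegativity costs, when there are many modalities. For $k$ modalities that form, within a class, a dependent stationary Markov chain with positive transitions on a finite alphabet, we find three different sample complexities for a small fixed $\chi^2$ loss. The best single structure needs $e^{\Theta(k)}$ samples. The best convex combination of all structures needs $e^{\Theta(\sqrt k)}$, and we determine its exact limiting loss, also in total variation. With negative coefficients, polynomially many samples suffice. For contiguous structures and balanced chains, which include additive-noise chains, we obtain the optimal exponent and matching finite-sample bounds. Throughout, coefficients may depend on the distribution but not on the data.**

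## I. Introduction

Shuffling one modality among the samples of a class produces synthetic data in which the modalities are conditionally independent. This lowers the variance of an estimate and introduces a bias. Building on [2], Wang, Shi, Liang, Tong and Huang [1] mix the shuffled and unshuffled empirical distributions with a coefficient $\alpha\in[0,1]$. They minimize an expected $\chi^2$ loss and find that the best coefficient is governed by the sample size, the alphabet sizes, and a $\chi^2$ measure of the fitness of conditional independence.

With two modalities, mixing improves on the better of the two structures by at most a factor of two. With $k$ modalities, every partition of the modalities is a structure. *Can combining structures then do substantially better than choosing one, and is anything lost by keeping the coefficients nonnegative?*

In this work, we answer both questions for a dependent stationary Markov chain of modalities with positive transitions on $q$ letters. Let $\Delta$ be the fitness measure of [1] for two adjacent modalities. For a small fixed loss $\epsilon$ and large $k$, selection, convex combination and signed combination respectively require

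$$\Big\lceil \frac{q^k-1}{\epsilon}\Big\rceil,\qquad q^{(1+o(1))\sqrt{k\Delta/\ln(1+\epsilon)}},\qquad \Theta\Big((k/\epsilon)^{1+\frac{\ln q}{\ln(1+1/\Delta)}}\Big)$$

samples. The last expression is for balanced chains and contiguous structures, both defined below. A polynomial upper bound holds without balance. A learner that fits a Markov model directly needs fewer samples. Our subject is the power of shuffling itself, which never inspects the content of a modality.

Several ingredients have precedents. Splicing blocks of data underlies the block and stationary bootstraps [3], [4] and the haplotype model of [5]. Work on recombination dynamics, such as [6], studies how fast repeated splicing reaches a product distribution, whereas we want it to stay near the original distribution. Hiding about $\sqrt k$ changes among $k$ positions is the mechanism of sample amplification [7]. Negative weights are a classical means of bias correction [8], and they can shorten mixture representations exponentially [9]. To our knowledge, these lines of work do not give the optimal loss of a combination of structures for growing $k$, or either of the two separations above.

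## II. Problem Formulation and Analysis

### A. Linearly Combined Estimators for Many Modalities

As in [1], the class proportions in the sample equal the label distribution. The joint $\chi^2$ loss is then a weighted average of class-wise losses. We choose coefficients class by class, so we fix one class and omit its label.

The data $Z^1,\dots,Z^n$ are i.i.d. from

$$P(x)=\pi(x_1)\prod_{i=1}^{k-1}W(x_i,x_{i+1}),\qquad x\in\mathcal X^k,\quad |\mathcal X|=q. \tag{1}$$

Throughout, $W$ is fixed, has positive entries and rows that are not all equal, and has stationary distribution $\pi$. Its entropy rate in nats is $H$. We write $P_B$ and $\hat P_B$ for the true and empirical marginals on $B\subseteq[k]$.

Following [1], let $\chi^2(P,Q)=\sum_x(P(x)-Q(x))^2/P(x)$. Define

$$\delta(a)=\chi^2\big(W(a,\cdot),\pi\big),\qquad \Delta=\sum_a\pi(a)\delta(a)=\chi^2(P_{X_1X_2},P_{X_1}P_{X_2})>0.$$

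Let $\delta_-$ and $\delta_+$ be the minimum and maximum of $\delta(a)$. The chain is *balanced* if $\delta_-=\delta_+$. Every additive-noise chain on a finite group is balanced.

**Definition 1.** *A structure $\sigma$ is a partition of $[k]$ into at most $n$ blocks. Assign distinct training samples to its blocks uniformly at random, and copy each block from its assigned sample. Let $\hat P^\sigma$ be the law of the resulting tuple given the data. A linearly combined estimator is*

$$\tilde P=\sum_\sigma\alpha(\sigma)\hat P^\sigma,\qquad \sum_\sigma\alpha(\sigma)=1. \tag{2}$$

*The coefficients may depend on $P$ and $n$, but not on the data.*

The mean of $\hat P^\sigma$ is $P^\sigma=\prod_{B\in\sigma}P_B$. Edge $i\in[k-1]$ is *cut* if $i$ and $i+1$ lie in different blocks. A *segmentation* is a structure whose blocks are intervals, and we identify it with its cut set $C\subseteq[k-1]$. For $k=2$, the Markov-structured estimator of [1] is $\frac1n\hat P^{\emptyset}+\frac{n-1}{n}\hat P^{\{1\}}$.

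The family (2) contains every rule of total mass one that is symmetric in the samples and commutes with arbitrary encoders applied separately to the modalities. To see this, apply such a rule to the index data $(s,\dots,s)$, $s\in[n]$. Its output on $[n]^k$ is invariant under relabeling $[n]$, and the orbits of this action are the structures. The encoders $s\mapsto Z_i^s$ then turn the output into (2).

**Definition 2.** *The testing loss is $\mathcal L(\alpha)=\mathbb E\,\chi^2(P,\tilde P)$. Its minimum is denoted by $\mathcal L_{\rm sel}$ over single structures, by $\mathcal L_{\rm cvx}$ over nonnegative coefficients on all structures, and by $\mathcal L_{\rm sgn}$ over real coefficients on segmentations.*

### B. Optimal Combination Coefficients

Selection is easy to analyze. The uncut structure has loss $(q^k-1)/n$. Any other structure cuts an edge, so marginalizing to that edge and applying Jensen's inequality gives loss at least $\Delta$. Hence

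$$\min\{\Delta,(q^k-1)/n\}\le\mathcal L_{\rm sel}\le(q^k-1)/n. \tag{3}$$

For $k=2$, the errors of the two structures have expected inner product $2(q-1)/n\ge0$ with weights $1/P$. Thus $\mathcal L_{\rm cvx}\ge\mathcal L_{\rm sel}/2$. For large $k$, mixing gains much more.

**Theorem 3.** *Let $k\to\infty$ and $(\ln n)/\sqrt k\to t\in(0,\infty)$. Then*

$$\mathcal L_{\rm cvx}\to\exp\Big(\frac{\Delta\ln^2q}{t^2}\Big)-1, \tag{4}$$

$$\min_{\alpha\ge0}\mathbb E\,\mathrm{TV}(P,\tilde P)\to2\Phi\Big(\frac{H\sqrt\Delta}{2t}\Big)-1, \tag{5}$$

*where $\Phi$ is the standard normal distribution function. Both limits can be attained using only segmentations. They remain asymptotic lower bounds whenever $\limsup(\ln n)/\sqrt k\le t$.*

Next, we remove the sign constraint. For $\delta>0$, put

$$\gamma(\delta)=1+\frac{\ln q}{\ln(1+1/\delta)}.$$

**Theorem 4.** *(a) For each $\delta\ge\delta_+$, the coefficients (10), which depend only on $(k,n,q,\delta)$, satisfy*

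$$\mathcal L(\alpha)\le c_1\,k\,n^{-1/\gamma(\delta)}$$

*whenever the right-hand side is at most one. The constant $c_1$ depends only on $W$ and $\delta$.*

*(b) If $\delta_->0$, there are $c_2>0$ and $k_0$, depending only on $W$, such that for $k\ge k_0$ and $n\le q^k$,*

$$\mathcal L_{\rm sgn}\ge c_2\min\{1,\;k\,n^{-1/\gamma(\delta_-)}\}.$$

Inverting (3) and the two theorems gives the sample complexities.

**Corollary 5.** *Let $n_{\rm sel}$, $n_{\rm cvx}$ and $n_{\rm sgn}$ be the least sample sizes for which the corresponding loss is at most $\epsilon$. For every sufficiently small fixed $\epsilon>0$, as $k\to\infty$,*

$$n_{\rm sel}=\Big\lceil\frac{q^k-1}{\epsilon}\Big\rceil,\qquad \log_q n_{\rm cvx}\sim\sqrt{\frac{k\Delta}{\ln(1+\epsilon)}},\qquad n_{\rm sgn}=O\big((k/\epsilon)^{\gamma(\delta_+)}\big).$$

*If the chain is balanced, then $n_{\rm sgn}=\Theta\big((k/\epsilon)^{\gamma(\Delta)}\big)$.*

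These results express a bias-variance trade-off in the segment length $L$. The variance is of order $kq^L/n$. A cut at a known position already costs a bias of $\Delta$. Randomizing the positions of $k/L$ cuts gives a bias of about $\Delta k/L^2$ when this is small, and nonnegative coefficients can do no better. Negative coefficients cancel the effects of the cuts. For a balanced chain, they leave a bias of order $k(1+1/\Delta)^{-L}$.

Theorem 4(a) also covers two further cases.

*Case 1 (a proper distribution is required).* A signed $\tilde P$ may have negative entries. Setting them to zero and renormalizing cannot increase $\sum_x\tilde P(x)^2/P(x)$, because the normalizer is at least one. The same loss bound therefore holds for a probability distribution. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, comparison with (5) shows that the separation persists in total variation.

*Case 2 (the chain is hidden).* Suppose that only $\psi_1(X_1),\dots,\psi_k(X_k)$ are observed, for unknown maps $\psi_i$. These variables need not be Markov. The estimator computed from them is the image of $\tilde P$. By Cauchy–Schwarz, taking images cannot increase $\chi^2$, even for signed measures. Hence the bound holds with the parameters of the hidden chain.

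## III. Construction of the Signed Coefficients

### A. Coefficients in Factorized Form

For a real function $\nu$ on cut sets, let $\hat\nu(S)=\sum_{C\supseteq S}\nu(C)$ and

$$Q_\delta(\nu)=\sum_{C,C'}\nu(C)\nu(C')(1+\delta)^{|C\cap C'|}=\sum_S\delta^{|S|}\hat\nu(S)^2. \tag{6}$$

This form is nondecreasing in $\delta$. Lemma 7 below shows that the bias $\chi^2(P,\mathbb E\tilde P)$ lies between $Q_{\delta_-}(\alpha)-1$ and $Q_{\delta_+}(\alpha)-1$.

A change of basis turns the optimization of this form into a question about runs of coin tosses. Put $\beta=1/(1+\delta)$ and $\lambda=1-\beta$, and define

$$e_D(C)=(-1)^{|C\setminus D|}\,\beta^{|C|}\,\mathbb 1\{D\subseteq C\}.$$

Under $\mathbb E_\beta$ and $\mathbb P_\beta$, the set $D$ contains each edge independently with probability $\beta$.

**Lemma 6.** *Every $\nu$ has a unique expansion $\nu=\sum_D\phi(D)e_D$. It satisfies*

$$\sum_C\nu(C)=\mathbb E_\beta\phi,\qquad Q_\delta(\nu)=\mathbb E_\beta\phi^2, \tag{7}$$

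*and, for every set of edges $U$,*

$$Q_\delta\big(\nu\,\mathbb 1\{C\cap U=\emptyset\}\big)=\lambda^{-|U|}\,\mathbb E_\beta\big[\phi^2\,\mathbb 1\{D\cap U=\emptyset\}\big]. \tag{8}$$

*Proof.* Both $Q_\delta$ and $e_D$ are tensor products over edges. On one edge, in the order (uncut, cut), the form has matrix $\begin{pmatrix}1&1\\1&1+\delta\end{pmatrix}$. The factor of $e_D$ is $(0,\beta)$ if the edge is in $D$, and $(1,-\beta)$ otherwise. These vectors are orthogonal. Their squared norms and their coordinate sums are both $\beta$ and $\lambda$, respectively. This gives the basis property and (7). Requiring the edge to be uncut sends the first vector to zero and the second to the unit vector $(1,0)$, which gives (8). ∎

### B. The Proposed Coefficients

Let $\mathcal S_L$ be the family of cut sets whose segments all have at most $L$ sites. Choose

$$L=\max\Big\{2,\Big\lceil\frac{\ln n}{\ln(q/\lambda)}\Big\rceil\Big\},\qquad p=\mathbb P_\beta(D\in\mathcal S_L). \tag{9}$$

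Taking $\phi=\mathbb 1_{\mathcal S_L}/p$ gives

$$\alpha(C)=\frac{\beta^{|C|}}{p}\sum_{D\subseteq C,\ D\in\mathcal S_L}(-1)^{|C\setminus D|}. \tag{10}$$

By (7), these coefficients sum to one and $Q_\delta(\alpha)=1/p$. They are supported on $\mathcal S_L$, since adding cuts only shortens segments. The inversion over interval partitions used here is of the kind that defines Boolean cumulants [10]. Splitting the sums in (9) and (10) according to the last cut yields Algorithm 1.

> **Algorithm 1** Signed coefficient of a segmentation
>
> **Input:** $k,n,q,\delta$ and a cut set $C$
>
> Compute $\beta,\lambda,L$, and set $u(0)=v(0)=1$
>
> **for** $j=1,\dots,k$: $\;u(j)\leftarrow\sum_{r=1}^{\min(L,j)}\beta\lambda^{r-1}u(j-r)$
>
> **for** $j\in C\cup\{k\}$ in increasing order: $\;v(j)\leftarrow-\sum_{i\in C\cup\{0\},\ j-L\le i<j}v(i)$
>
> **return** $\alpha(C)=(-\beta)^{|C|+1}v(k)/u(k)$

Each coefficient takes $O(kL)$ operations. The sum (2) can still have exponentially many terms, so our guarantees concern sample size and not running time.

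## IV. A Worked Example

Consider binary modalities, each of which differs from its predecessor with probability $1/4$. This chain is balanced, with $\Delta=1/3$, $\beta=3/4$ and $\gamma(\Delta)=3/2$.

First take $k=3$, and allow only segmentations with segments of length at most two. By (6), the best single one has bias $1/3$, and the best convex combination has bias $1/6$. Formula (10) with $L=2$ gives

$$\tilde P=\tfrac45\hat P^{\{1\}}+\tfrac45\hat P^{\{2\}}-\tfrac35\hat P^{\{1,2\}},$$

whose bias is $1/15$. The fully independent structure is useful here because it can be subtracted.

For large $k$ and small fixed $\epsilon$, Corollary 5 gives the following sample sizes.

| Coefficients | Samples needed for loss $\epsilon$ |
|---|---|
| One structure | $\lceil(2^k-1)/\epsilon\rceil$ |
| Nonnegative, on all structures | $2^{(1+o(1))\sqrt{k/(3\ln(1+\epsilon))}}$ |
| Signed, on segmentations | $\Theta\big((k/\epsilon)^{3/2}\big)$ |

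## V. Conclusion

For the chains (1), mixing dependency structures lowers the sample complexity from $e^{\Theta(k)}$ to $e^{\Theta(\sqrt k)}$, and allowing negative coefficients makes it polynomial. The two-modality fitness measure determines the sharp constant in the convex case and, for balanced chains, the exponent in the signed case. We have not determined the exact signed exponent for unbalanced chains, or whether noncontiguous structures can lower it.

## Appendix A: Bias and Variance of Combined Segmentations

Below, $c$ denotes a positive constant that may change between lines and does not depend on $k$, $n$ or $\alpha$. Since $W$ is positive, there are $\theta\in(0,1)$ and $c_0\ge\max_a\pi(a)^{-1/2}$ such that

$$|W^g(a,b)/\pi(b)-1|\le c_0\theta^g\qquad(g\ge1). \tag{11}$$

Let $X\sim P$ be independent of the data. Define

$$\xi_i(x)=\frac{\pi(x_{i+1})}{W(x_i,x_{i+1})}-1,\qquad \ell_C=\frac{P^C}{P}=\prod_{i\in C}(1+\xi_i),\qquad \ell[\nu]=\sum_C\nu(C)\ell_C.$$

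Given $X_1,\dots,X_i$, the variable $\xi_i$ has mean zero and variance $\delta(X_i)$.

**Lemma 7.** *If $\nu(C)=0$ whenever $C\cap U\ne\emptyset$, then*

$$q^{|U|}Q_{\delta_-}(\nu)\le\mathbb E\,\frac{\ell[\nu](X)^2}{\prod_{i\in U}W(X_i,X_{i+1})}\le q^{|U|}Q_{\delta_+}(\nu).$$

*Proof.* The middle term is $q^{|U|}\mathbb E'\ell[\nu]^2$, where $\mathbb E'$ uses uniform transitions on the edges in $U$. We have $\ell[\nu]=\sum_S\hat\nu(S)\prod_{i\in S}\xi_i$, and only edges outside $U$ occur. Separate the last such edge $i$ to write this polynomial as $f+g\xi_i$. Then

$$\mathbb E'(f+g\xi_i)^2=\mathbb E'f^2+\mathbb E'[g^2\delta(X_i)].$$

Bound $\delta(X_i)$ by $\delta_\pm$, apply induction to $f$ and $g$, and use (6). ∎

We next use the Hoeffding decomposition [11]. For an interval $B$, let

$$g_B(x,z)=\frac{\mathbb 1\{z_B=x_B\}}{P_B(x_B)}-1,$$

which has mean zero in $z\sim P$. For disjoint intervals $\mathbf B=(B_1<\dots<B_m)$, let $\alpha^{\mathbf B}$ be $\alpha$ restricted to the segmentations that have every $B_r$ as a segment. Set

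$$h_m(x;z^1,\dots,z^m)=\sum_{\mathbf B}\ell[\alpha^{\mathbf B}](x)\prod_{r=1}^m g_{B_r}(x,z^r).$$

The ratio $\hat P^C/P$ is $\ell_C$ times the average of $\prod_B(1+g_B(x,Z^{s_B}))$ over distinct indices $s_B$. Expanding the product gives $\tilde P/P=\sum_{m\ge0}F_m$. Here $F_0=\ell[\alpha]$, and $F_m$ is the average of $h_m$ over ordered $m$-tuples of distinct samples.

All norms below are $L^2$ norms with independent arguments of law $P$. Terms that use different sets of samples are orthogonal, and symmetrization does not increase the norm. Therefore

$$1+\mathcal L(\alpha)=\sum_{m\ge0}\|F_m\|^2,\qquad \|F_1\|^2=\frac{\|h_1\|^2}{n},\qquad \|F_m\|^2\le\binom nm^{-1}\|h_m\|^2. \tag{12}$$

Write $E_I$ for conditional expectation in $z$ given $z_I$, with $x$ fixed.

**Lemma 8.** *Let $n\ge k$ and let $\alpha$ be supported on $\mathcal S_L$. Suppose that $Q_{\delta_+}(\alpha^{\mathbf B})\le16^mK$ for every $m$-tuple $\mathbf B$. Then*

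$$\mathcal L(\alpha)\le\|\ell[\alpha]\|^2-1+K\sum_{m\ge1}\big(c\,kq^L/n\big)^m.$$

*Proof.* Write $g_B=\sum_{j=1}^kd_{B,j}$, where $d_{B,j}=(E_{[1,j]}-E_{[1,j-1]})g_B$. For $B=[s,e]$ there are three cases.

- If $j>e$, then $d_{B,j}=0$. Put $a(B,j)=0$.
- If $j<s$, then $E_{[1,j]}g_B=W^{s-j}(z_j,x_s)/\pi(x_s)-1$. By (11), $\mathbb E_zd_{B,j}^2\le a(B,j)^2$ with $a(B,j)=c_0\theta^{s-j}$.
- If $j\in B$, then $E_{[1,j]}g_B=g_{[s,j]}$. Thus $\mathbb E_zd_{B,j}^2\le c_0^2\prod_{i=s}^{j-1}W(x_i,x_{i+1})^{-1}$. Put $a(B,j)=c_0q^{(j-s)/2}$.

The edges appearing in the third case are uncut on the support of $\alpha^{\mathbf B}$. Lemma 7 therefore gives

$$\Big\|\ell[\alpha^{\mathbf B}]\prod_r d_{B_r,j_r}\Big\|\le4^m\sqrt K\prod_r a(B_r,j_r).$$

For every $j$, counting intervals of length at most $L$ gives

$$\sum_Ba(B,j)\le A:=c_0\sum_{r=0}^{L-1}(L-r)q^{r/2}+\frac{c_0L}{1-\theta}\le c\,q^{L/2}.$$

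Different tuples $\mathbf j=(j_1,\dots,j_m)$ give orthogonal terms of $h_m$. The triangle inequality within each tuple yields

$$\frac{\|h_m\|^2}{16^mK}\le\sum_{\mathbf j}\Big(\sum_{\mathbf B}\prod_ra(B_r,j_r)\Big)^2\le A^m\sum_{\mathbf B}\prod_r\sum_ja(B_r,j)\le A^m\frac{(kA)^m}{m!}.$$

The last step uses that the $B_r$ are in increasing order. Finally, apply (12) and $m!\binom nm\ge(n/e)^m$. ∎

**Lemma 9.** *For arbitrary real coefficients on segmentations and any $L\ge2$,*

$$\|h_1\|^2\ge c\,q^L\sum_UQ_{\delta_-}\big(\alpha\,\mathbb 1\{C\cap U=\emptyset\}\big),$$

*where $U$ ranges over the sets of $L$ consecutive edges.*

*Proof.* Let $I=[i,j]$ be the sites spanned by $U$, so that $j=i+L$. For $a\le b$, the Markov property gives $E_{[1,b]}E_{[a,k]}=E_{[a,k]}E_{[1,b]}=E_{[a,b]}$. Hence

$$\Gamma_I=(E_{[1,j]}-E_{[1,j-1]})(E_{[i,k]}-E_{[i+1,k]})=E_{[i,j]}-E_{[i+1,j]}-E_{[i,j-1]}+E_{[i+1,j-1]}$$

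is a product of commuting orthogonal projections. Different $U$ have different $j$, so the $\Gamma_I$ have mutually orthogonal ranges.

If an interval $B$ does not contain $I$, one of the two factors annihilates $g_B$. If $B\supseteq I$, then $E_Ig_B=g_I$. It follows that

$$\Gamma_Ih_1=\ell\big[\alpha\,\mathbb 1\{C\cap U=\emptyset\}\big]\cdot\Gamma_Ig_I.$$

For $I'\subseteq I$, we have $\mathbb E_z[(1+g_I)E_{I'}(1+g_I)]=1/P_{I'}(x_{I'})$. Adding the four terms of $\Gamma_I$ gives

$$\mathbb E_z(\Gamma_Ig_I)^2=\frac{(1-P(x_i\mid x_{i+1}))(1-P(x_j\mid x_{j-1}))}{P_I(x_I)}\ge\frac{c}{\prod_{r\in U}W(x_r,x_{r+1})},$$

where the inequality uses the positivity of $W$. Bessel's inequality and Lemma 7 complete the proof. ∎

## Appendix B: Proof of Theorem 4

The choice (9) gives $n\le(q/\lambda)^L\le(q/\lambda)^2n$. Since $\gamma(\delta)=\ln(q/\lambda)/\ln(1/\lambda)$, we have, up to constant factors,

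$$\lambda^L\asymp q^L/n\asymp n^{-1/\gamma(\delta)}. \tag{13}$$

Also, $D\notin\mathcal S_L$ exactly when $D$ misses $L$ consecutive edges.

*Part (a).* A union bound gives $1-p\le k\lambda^L$. If $c_1$ is large enough, the hypothesis and (13) ensure that $n\ge k$, that $p\ge1/2$, and that the series in Lemma 8 has ratio at most $1/2$. By Lemmas 6 and 7,

$$\|\ell[\alpha]\|^2-1\le1/p-1\le2k\lambda^L.$$

It remains to check the hypothesis of Lemma 8. Passing to $\alpha^{\mathbf B}$ forces the set $U$ of edges inside the $B_r$ to be uncut. It also forces a set $V$ of at most $2m$ boundary edges to be cut. On an edge of $V$, this restriction fixes $(0,\beta)$ and sends $(1,-\beta)$ to $-(0,\beta)$.

Thus $\alpha^{\mathbf B}$ is the tensor product of $(1,0)$ on each edge of $U$, of $(0,\beta)$ on each edge of $V$, and of a function on the remaining edges with coordinates

$$\phi'(D)=\sum_{S\subseteq V}(-1)^{|V\setminus S|}\phi(D\cup S).$$

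Since $|\phi'|\le4^m/p$, Lemma 6 gives

$$Q_{\delta_+}(\alpha^{\mathbf B})\le Q_\delta(\alpha^{\mathbf B})\le\beta^{|V|}16^m/p^2\le4\cdot16^m.$$

Lemma 8 now yields $\mathcal L(\alpha)\le2k\lambda^L+c\,kq^L/n$, and (13) proves (a).

*Part (b).* Take $\delta=\delta_-$, define $L$ and $p$ by (9), and expand an arbitrary $\alpha$ as $\sum_D\phi(D)e_D$. Keep the terms $m=0,1$ in (12). Lemmas 6, 7 and 9 give

$$1+\mathcal L(\alpha)\ge\mathbb E_\beta\Big[\phi^2\Big(1+\frac{c(q/\lambda)^L}{n}\sum_U\mathbb 1\{D\cap U=\emptyset\}\Big)\Big]\ge\mathbb E_\beta\big[\phi^2\big(1+c\,\mathbb 1\{D\notin\mathcal S_L\}\big)\big].$$

Since $\mathbb E_\beta\phi=1$, Cauchy–Schwarz yields

$$1\le(1+\mathcal L(\alpha))\Big(p+\frac{1-p}{1+c}\Big),\qquad\text{so}\qquad\mathcal L(\alpha)\ge\frac{c}{1+c}(1-p).$$

Let $R$ count the edges $i\le k-1-L$ with $i\in D$ and $i+1,\dots,i+L\notin D$. Any two of these events are disjoint or independent. Thus $\operatorname{Var}R\le\mathbb ER$, and the second moment inequality gives

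$$1-p\ge\mathbb P_\beta(R>0)\ge\frac{\mathbb ER}{1+\mathbb ER}.$$

As $n\le q^k$, we have $L\le2+k\ln q/\ln(q/\lambda)$, so $k-1-L\ge ck$ for large $k$. By (13),

$$\mathbb ER=(k-1-L)\beta\lambda^L\ge c\,kn^{-1/\gamma(\delta_-)},$$

which proves (b). ∎

## Appendix C: Proof of Theorem 3

We use two standard facts. The first is the martingale central limit theorem [12, Ch. 3]: if an array of martingales has uniformly bounded increments and total conditional variance $k\Delta+o_P(k)$, then its terminal values divided by $\sqrt{k\Delta}$ converge to a standard normal. The second is the large deviation bound for finite irreducible chains [13, Sec. 3.1]: for each $\eta>0$ and all large $L$,

$$\mathbb P\big(|\ln P_{[1,L]}(X_{[1,L]})+LH|>\eta L\big)\le e^{-cL}. \tag{14}$$

Let $G$ be standard normal, and let $T=(k\Delta)^{-1/2}\sum_{i<k}\xi_i$.

**Lemma 10.** *Let $\sigma_k$ be arbitrary partitions with $r_k$ cuts, where $r_k/\sqrt k\to\rho\in[0,\infty]$. Under $P^{\sigma_k}$, the statistic $T$ converges in law to $G+\rho\sqrt\Delta$. For $\rho=\infty$, this means that $T\to\infty$ in probability.*

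*Proof.* Realize $X\sim P^{\sigma_k}$ by running one independent copy of the whole chain for each block. Let $\mathcal F_i$ be generated by all copies up to site $i$. Each pair $(X_j,X_{j+1})$ involves at most two copies. By (11), bounded functions of the pairs at $i$ and $j$ therefore have covariance $O(\theta^{|i-j|})$, uniformly in the partition.

At a cut edge, $X_i$ and $X_{i+1}$ are independent, so $\mathbb E\xi_i=\Delta$. The cut edges thus contribute $r_k\Delta+O_P(\sqrt{r_k})$ to $\sum_i\xi_i$.

At an uncut edge, $\mathbb E[\xi_i\mid\mathcal F_i]=0$ and $\mathbb E[\xi_i^2\mid\mathcal F_i]=\delta(X_i)$. These edges contribute a martingale with bounded increments and total conditional variance $(k-1-r_k)\Delta+O_P(\sqrt k)$. If $\rho<\infty$, the central limit theorem applies. If $\rho=\infty$, the martingale is $O_P(\sqrt k)$ and the cut edges dominate. ∎

For finite $\rho>0$, write $b=\rho\sqrt\Delta$ and $f_M(u)=\min\{M,e^{bu-b^2/2}\}$. As $M\to\infty$,

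$$\mathbb Ef_M(G+b)\to e^{b^2},\qquad\mathbb Ef_M(G)^2\to e^{b^2}. \tag{15}$$

### A. Lower Bounds

Assume $\limsup(\ln n)/\sqrt k\le t$ and $\alpha\ge0$. Fix $\rho>0$ and set $L=\lceil\sqrt k/\rho\rceil$. Call a structure *long* if one of its blocks contains an interval of $L$ sites. Every other structure has at least $k/L-1$ cuts. Applying Lemma 10 along subsequences shows that, for bounded nondecreasing $f$,

$$\liminf_k\ \inf_{\sigma\text{ not long}}\mathbb E_{P^\sigma}f(T)\ge\mathbb Ef(G+b). \tag{16}$$

*The $\chi^2$ loss.* Take $\rho<(\ln q)/t$, so that $n/q^L\le e^{-c\sqrt k}$. We may pass to a subsequence on which $\mathcal L(\alpha)$ is bounded. For an interval $I$ of $L$ sites, let $\omega_I$ be the total coefficient of the structures that keep $I$ in one block. Nonnegativity gives $\tilde P_I\ge\omega_I\hat P_I$. Marginalizing to $I$,

$$1+\mathcal L(\alpha)\ge\omega_I^2\,\mathbb E\sum\hat P_I^2/P_I\ge\omega_I^2q^L/n.$$

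There are at most $k$ such intervals, so the long structures have total coefficient $o(1)$. With $\bar P=\mathbb E\tilde P$, Jensen's inequality and Cauchy–Schwarz give

$$1+\mathcal L(\alpha)\ge\sum_x\frac{\bar P(x)^2}{P(x)}\ge\frac{(\mathbb E_{\bar P}f_M(T))^2}{\mathbb E_Pf_M(T)^2}.$$

Apply (16) to the numerator, and Lemma 10 with no cuts to the denominator. By (15), $\liminf(1+\mathcal L(\alpha))\ge e^{b^2}$. Letting $\rho\uparrow(\ln q)/t$ gives the lower bound in (4).

*Total variation.* Take $\rho<H/t$. Let $\mathcal A$ be the set of tuples that agree with some training sample on some interval of $L$ sites. For small $\eta$, (14) gives

$$\mathbb EP(\mathcal A)\le k\big(e^{-cL}+ne^{-L(H-\eta)}\big)\to0.$$

Every long structure has $\hat P^\sigma(\mathcal A)=1$. For $\mathcal E=\mathcal A\cup\{T>b/2\}$, (16) therefore gives $\mathbb E\tilde P(\mathcal E)\ge\Phi(b/2)-o(1)$. On the other hand, $\mathbb EP(\mathcal E)\le1-\Phi(b/2)+o(1)$. Subtracting and letting $\rho\uparrow H/t$ gives the lower bound in (5).

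### B. Upper Bounds

We use nearly equally spaced cuts whose phase drifts slowly. Fix $\rho>0$ and an integer $J\ge3$, and let $w=\lceil\sqrt k/(\rho J)\rceil$. Let $(s_r)_{r\ge0}$ be a lazy nearest-neighbor walk on $\{0,\dots,J-1\}$ with symmetric transition matrix, started from the uniform distribution. Independently, let the $u_r$ be i.i.d. uniform on $[w]$. Define $\alpha$ as the law of

$$C=\{(rJ+s_r)w+u_r:\ r\ge0\}\cap[k-1].$$

Then $|C|\sim\rho\sqrt k$ uniformly, consecutive cuts are more than $w$ apart, and $C\in\mathcal S_L$ for $L=(J+2)w$.

Let $C'$ be an independent copy of $C$. Cuts can coincide only if they have the same index $r$. Given the two walks, these coincidences are independent, with probabilities at most $\mathbb 1\{s_r=s_r'\}/w$. Let $N$ count the indices $r<k/(Jw)$ with $s_r=s'_r$. The ratio $N/w$ is bounded, and it tends to $\rho^2$ in probability by the ergodic theorem for the pair of walks. Hence, for fixed $d>0$,

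$$Q_d(\alpha)=\mathbb E(1+d)^{|C\cap C'|}\le\mathbb Ee^{dN/w}\to e^{d\rho^2}. \tag{17}$$

Next, $\mathbb E_P[\ell_C\ell_{C'}]=\pi K_1\cdots K_{k-1}\mathbf 1$, where

- $K_i=W$ if neither set contains $i$;
- $K_i=\Pi:=\mathbf 1\pi$ if exactly one does;
- $K_i(a,a')=\pi(a')^2/W(a,a')$ if both do, in which case $\pi K_i\mathbf 1=1+\Delta$.

Between consecutive common cuts, the matrix product is either $\Pi$ or $W^g$ with $g\ge w$. By (11), it is entrywise at most $(1+o(1))\Pi$. Both $W$ and $\Pi$ fix $\pi$ on the left and $\mathbf 1$ on the right. It follows that $\mathbb E_P[\ell_C\ell_{C'}]\le(1+\Delta+o(1))^{|C\cap C'|}$ uniformly, and (17) gives

$$\limsup\|\ell[\alpha]\|^2\le e^{b^2}. \tag{18}$$

*The $\chi^2$ loss.* Take $\rho>(\ln q)/t$, and choose $J$ with $(1+2/J)(\ln q)/\rho<t$. Then $kq^L/n\to0$. Since $\alpha\ge0$, (6) and (17) give $Q_{\delta_+}(\alpha^{\mathbf B})\le Q_{\delta_+}(\alpha)=O(1)$. Lemma 8 and (18) yield $\limsup\mathcal L(\alpha)\le e^{b^2}-1$. Letting $\rho\downarrow(\ln q)/t$ proves (4).

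*Total variation.* Take $\rho>H/t$, and choose $J$ and $\eta$ with $(1+2/J)(H+\eta)/\rho<t$. By (14), all but $e^{-cL}$ of the mass of $P_{[1,L]}$ lies on at most $e^{L(H+\eta)}$ words. By Cauchy–Schwarz, stationarity and marginalization, every interval $B$ of at most $L$ sites satisfies

$$\mathbb E\,\mathrm{TV}(\hat P_B,P_B)\le e^{-cL}+\sqrt{e^{L(H+\eta)}/n}\le e^{-c\sqrt k}.$$

Assigning samples with replacement changes $\hat P^C$ by at most $k^2/n$ in total variation. Summing over segments gives

$$\mathbb E\,\mathrm{TV}(\tilde P,\bar P)\le k^2/n+ke^{-c\sqrt k}\to0.$$

By Lemma 10, $T$ converges in law to $G+b$ under $\bar P=\ell[\alpha]P$. Together with (18), this gives

$$\limsup\|\ell[\alpha]-f_M(T)\|^2\le e^{b^2}-2\,\mathbb Ef_M(G+b)+\mathbb Ef_M(G)^2.$$

The right-hand side tends to zero as $M\to\infty$, by (15). Therefore

$$\mathrm{TV}(\bar P,P)=\tfrac12\mathbb E_P|\ell[\alpha]-1|\to\tfrac12\mathbb E\big|e^{bG-b^2/2}-1\big|=2\Phi(b/2)-1.$$

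Letting $\rho\downarrow H/t$ proves (5). ∎

## References

[1] W. Wang, T. Shi, Y. Liang, X. Tong, and S.-L. Huang, "A non-asymptotic framework for characterizing dependency structures in multimodal learning," in *IEEE Information Theory Workshop*, 2024.

[2] T. Peng, W. Wang, and S.-L. Huang, "A mathematical framework to characterize the dependency structures in multimodal learning with minimax principle," in *IEEE ISIT*, 2022, pp. 1489–1494.

[3] H. R. Künsch, "The jackknife and the bootstrap for general stationary observations," *Annals of Statistics*, vol. 17, 1989.

[4] D. N. Politis and J. P. Romano, "The stationary bootstrap," *Journal of the American Statistical Association*, vol. 89, 1994.

[5] N. Li and M. Stephens, "Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data," *Genetics*, vol. 165, 2003.

[6] P. Caputo, C. Labbé, and H. Lacoin, "Cutoff phenomenon in nonlinear recombinations," arXiv:2402.11396, 2024.

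[7] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: Increasing dataset size even when learning is impossible," in *ICML*, 2020.

[8] D. N. Politis and J. P. Romano, "Bias-corrected nonparametric spectral estimation," *Journal of Time Series Analysis*, vol. 16, 1995.

[9] L. Loconte *et al.*, "Subtractive mixture models via squaring: Representation and learning," in *ICLR*, 2024.

[10] R. Speicher and R. Woroudi, "Boolean convolution," in *Free Probability Theory*, Fields Institute Communications, vol. 12, 1997.

[11] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *Annals of Mathematical Statistics*, vol. 19, 1948.

[12] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[13] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
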